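# CONSENSUS LOTTERIES OVER $m$ ALTERNATIVES: A SHARP THRESHOLD AT $2m-1$ ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group that needs unanimous approval can learn every member's acceptance constraint in full, but with few rounds of feedback this takes many queries per member. We determine how many rounds are needed to avoid that cost. There are $n$ agents and $m$ alternatives, and each agent accepts the lotteries in an unknown halfspace whose parameters have precision $\varepsilon$. The task is to find a lottery that everyone accepts, or report that there is none, using accept/reject queries.

For every fixed $m$ and large $n$, the threshold is exactly $2m-1$ rounds. With that many rounds, $\mathcal O(n)$ expected queries suffice. With $R\le 2m-2$ rounds, the optimal randomized query count is $n\varepsilon^{-\Theta(1/R)}$, the same form as the cost of learning everyone.

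We also determine, up to absolute constants and for all $m$, the optimal number of rounds when each round holds $B\ge nm^4$ queries. For two alternatives and fixed $R\ge2$, we show that the randomized $R$-round query complexity is $n+(n/\varepsilon)^{2/R}$, up to a factor $\mathcal O(\log(1/\varepsilon))$.

## 1 INTRODUCTION

Suppose an organization must split traffic among several model variants, and any of its reviewers can veto the split. A reviewer will say whether a proposed split is acceptable but will not write down a requirement. Choo et al. (2026) model each requirement as a hidden halfspace in the probability simplex. A distribution that meets all the requirements is a *consensus lottery*.

Anonymous (2027) asks what happens when proposals must be sent out in a few rounds. One option is to learn all $n$ halfspaces at once, which for a fixed menu takes about $\varepsilon^{-2/R}$ queries per reviewer in $R$ rounds. For a menu of two alternatives, that paper finds a much cheaper option. After learning a small sample of reviewers, one round identifies the few others who matter, and a final round learns them. In a large group, the average reviewer answers only a constant number of queries. Optimal bounds for larger menus are left open, as is the general randomized fixed-round complexity for two alternatives.

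Larger menus create a new difficulty. With three alternatives, one reviewer may force the split onto an edge of a polygon. A second reviewer may object only near that edge, and so go unnoticed until the first has been learned. We ask how long such a sequence of discoveries can be, and whether any algorithm can shortcut it without questioning everyone in detail.

### 1.1 Our Results

Write $L=\log(1/\varepsilon)$. Our algorithms are always correct. Our lower bounds hold for randomized algorithms with error at most $1/3$ that may query arbitrary lotteries.

**The round threshold is $2m-1$.** We give a $(2m-1)$-round algorithm that uses $\mathcal O(mn)$ expected queries when $n\ge(m/\varepsilon)^5$ (Theorem 3.1). For every fixed $m$, removing one round makes the cost per agent polynomial in $1/\varepsilon$, however large $n$ is (Theorem 3.2). For growing $m$, the lower bound $\Omega(n\varepsilon^{-c/R}/m^2)$ holds up to $R=(2-\eta)m$, where $c>0$ depends only on $\eta$.

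**The optimal round count under a batch cap.** For all $n,m,\varepsilon$ and every cap $B\ge nm^4$ on queries per round, the optimal expected number of rounds is
$$\Theta\left(\min\left\{1+\frac{L}{\log(B/n)},\ m\Big(1+\frac{L}{\log B}\Big)\right\}\right),$$
with absolute constants (Theorem 4.1). The first term comes from learning everyone. The second comes from alternating between checking candidates and learning the agents who reject them.

**Two alternatives.** For each fixed $R\ge2$, the randomized $R$-round query complexity is $n+(n/\varepsilon)^{2/R}$ up to a factor $\mathcal O(L)$, for all $n$ and $\varepsilon$ (Theorem 3.4).

Table 1: Randomized complexities. The earlier bounds are from Anonymous (2027). The first two rows assume fixed $m\ge3$, fixed $R$, and $n\ge\varepsilon^{-5}$.

| Cost and interaction limit | Earlier bounds | This paper |
|---|---|---|
| Queries; $2\le R\le 2m-2$ | $\Omega(n)$ and $\mathcal O(n\varepsilon^{-2/R})$ | $n\varepsilon^{-\Theta(1/R)}$ |
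| Queries; $R\ge 2m-1$ | $\Omega(n)$ and $\mathcal O(n\varepsilon^{-2/R})$ | $\Theta(n)$ |
| Rounds; any $m$, $B\ge nm^4$ | $\Omega(1+\frac L{\log B})$ and $\mathcal O(\min\{1+\frac L{\log(B/n)},\,m(1+\frac L{\log B})\log n\})$ | $\Theta(\min\{1+\frac L{\log(B/n)},\,m(1+\frac L{\log B})\})$ |
| Queries; $m=2$, fixed $R\ge3$ | $\Omega(n+\varepsilon^{-2/R})$ and $\mathcal O(\min\{n\varepsilon^{-2/R},\,n+\sqrt n\,\varepsilon^{-2}\})$ | $n+(n/\varepsilon)^{2/R}$, up to $\mathcal O(L)$ |

### 1.2 Related Work

**Consensus lotteries from membership queries.** The oracle model is due to Choo et al. (2026), who bound total queries with unrestricted rounds. The round and batch limits are due to Anonymous (2027). We use that paper's learning routines, and our algorithm extends its three-round algorithm for $m=2$. Its randomized lower bounds for two or more rounds add a cost for checking agents to a cost for locating the lottery, so they do not rule out a constant cost per agent. Teh & Goldberg (2026a;b) study objectives that permit violations.

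**Low-dimensional linear programming.** Solving a sample and then repeatedly adding all violated constraints is the method of Clarkson (1995). Applied directly, it gives $2m$ rounds. The new part of our upper bound is the geometric step that removes the last round. Chan & Chen (2007) and Assadi et al. (2019) study linear programming with few passes or communication rounds. The latter obtain upper bounds linear in the dimension, but their lower bounds are in dimension two. In those models the constraints can be read directly.

**Search in rounds.** Our hard instances use the idea of pointer chasing (Papadimitriou & Sipser, 1984; Nisan & Wigderson, 1993), with each pointer hidden in a small perturbation of a halfspace. Brânzei et al. (2020) study ordered search in rounds, and Gao et al. (1993) study finding a maximum with sequential threshold queries. Lemma A.3 below adapts the leaf-weight calculation of Anonymous (2027, Appendix C.3).

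## 2 PRELIMINARIES

There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$, and $m\ge2$ alternatives. A *lottery* is a point of the simplex $\Delta=\{\mathbf x\in\mathbb R^m_{\ge0}:\sum_jx_j=1\}$, and the *pure lotteries* are its vertices $\mathbf e_1,\dots,\mathbf e_m$. Logarithms have base two unless written $\ln$.

Let $1/\varepsilon\ge2$ be an integer. Agent $i$ has unknown utilities $u_i\in\{0,\varepsilon,\dots,1\}^m$ and an unknown threshold $\tau_i\in\{\varepsilon,2\varepsilon,\dots,1\}$. It accepts $\mathbf x$ when the linear form
$$f_i(\mathbf x)=\langle u_i,\mathbf x\rangle-\tau_i\textstyle\sum_jx_j$$
is nonnegative. Every agent accepts some pure lottery and rejects another.

**Queries, rounds and batch size.** A query asks one agent whether it accepts one lottery. An algorithm must return a lottery accepted by all agents, or NULL if there is none. The queries of a round may depend only on earlier answers and internal randomness. An algorithm is *$R$-round* if it always uses at most $R$ rounds, and *$B$-batched* if no round contains more than $B$ queries in total. Randomized costs are worst-case expectations. To *learn* an agent is to determine exactly which lotteries it accepts.

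**Fact 2.1** (Anonymous, 2027, Theorems 3.1, 4.4 and 4.6).

(a) *One agent can be learned in $\rho\ge1$ rounds with $\mathcal O(\rho m^2\varepsilon^{-2/\rho})$ queries.*

(b) *Any $k$ agents can be learned in $\mathcal O(1+L/\log(1+B/(km)))$ rounds of at most $B$ queries.*

(c) *For $m=2$, a consensus algorithm with error at most $1/3$ needs $\Omega(n)$ expected queries. If it is $B$-batched, it needs $\Omega(1+L/\log(B+1))$ expected rounds.*

Lower bounds for $m=2$ extend to every $m$ by adding copies of the first alternative.

**Capped algorithms.** Take an algorithm with error at most $1/3$, and stop it before its cost exceeds a cap of at least ten times its expected cost. By Markov's inequality, it succeeds with probability at least $2/3-1/10>1/2$. On any input distribution, some fixed choice of its randomness does as well.

It therefore suffices to prove lower bounds for deterministic algorithms that obey their caps on every sequence of answers and succeed with probability above $1/2$. When the cost is the number of queries, we call the cap $Q$. By Fact 2.1(c), we may assume $Q\ge n$ at the loss of a constant factor.

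## 3 BOUNDED ADAPTIVITY (NUMBER OF ROUNDS)

In this section the number of rounds is limited and batches may have any size.

### 3.1 An Algorithm with $2m-1$ Rounds

Algorithm 1 maintains the polytope $P$ of lotteries accepted by all agents learned so far.

> **Algorithm 1** Consensus without a final check
>
> 1. Learn $\lceil m\sqrt{n\ln(n+1)}\rceil$ agents, drawn independently and uniformly.
> 2. For $j=1,\dots,m-1$:
>    - If $P=\varnothing$, return NULL. Otherwise let $\mathbf x_j$ be the lexicographic maximum of $P$, and set $X_j=\{\mathbf x_j\}$.
>    - If $j=m-1$ and $\mathbf x_1,\dots,\mathbf x_{m-2}$ are linearly independent, project $P$ to the plane $\mathbb R^m/\operatorname{span}(\mathbf x_1,\dots,\mathbf x_{m-2})$. Add to $X_j$ a set $Y$ of at most four vertices of $P$ whose images generate the same cone as the image of $P$.
>    - In one round, query all unlearned agents at every lottery in $X_j$.
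>    - Learn, in parallel, all agents that rejected one of these lotteries.
> 3. Return a lottery in $P\cap\operatorname{conv}(X_1\cup\dots\cup X_{m-1})$, or NULL if this set is empty.

The set $Y$ exists because a finitely generated cone in the plane is generated by at most four of its generators. For $m=3$, when $\mathbf x_1$ lies outside the polygon $P$, we can take $Y$ to be the two vertices where the tangents from $\mathbf x_1$ meet $P$.

Every agent that is never learned accepts the whole convex hull in step 3, so a returned lottery needs no further check. The main point of the proof is that this hull contains a consensus lottery whenever one exists.

**Theorem 3.1.** *For every integer $\rho\ge1$, Algorithm 1 can be implemented in $m\rho+m-1$ rounds. It is always correct and uses $\mathcal O(mn+\rho m^3\varepsilon^{-2/\rho}\sqrt{n\log n})$ expected queries. In particular, $2m-1$ rounds and $\mathcal O(mn)$ expected queries suffice when $n\ge(m/\varepsilon)^5$.*

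### 3.2 Fewer Rounds Do Not Suffice

**Theorem 3.2.** *For every $\eta\in(0,1]$ there is $c_\eta>0$ with the following property. If $1\le R\le2m-\max\{2,\eta m\}$ and $n\ge1/\varepsilon$, then every $R$-round consensus algorithm with error at most $1/3$ uses*
$$\Omega\big(n\,\varepsilon^{-c_\eta/R}/m^2\big)$$
*expected queries.*

In the hard instances, most agents are *ordinary*, and their constraints define a polytope with many faces. A few *special* agents force the lottery onto a facet, then onto a facet of that facet, and so on down to a point.

Each special constraint is a tiny perturbation of an ordinary one. It can be noticed only by a query very near its boundary, and the preceding special constraint tells the algorithm where that boundary is. Each step then costs one round to find the special agents and another to learn them. The first round is lost because the polytope has a random position. With $m-1$ steps, the total is $1+2(m-1)$.

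The difficulty is that each step may use only one dimension. Giving each step its own polygon would use two. We instead let the steps read successive digits of a single coordinate. This correlates the steps: once an algorithm knows some digits, it can discard most agents and concentrate its queries on the rest. We bound this advantage and make each digit range large enough to offset it.

Taking $\eta=2/m$, and using Fact 2.1 and Theorem 3.1, gives the threshold.

**Corollary 3.3.** *Fix $m\ge2$ and let $n\ge\varepsilon^{-5}$. As $\varepsilon\to0$, the optimal randomized $R$-round query complexity is $\Theta(n)$ for $R\ge2m-1$ and $n\varepsilon^{-\Theta(1/R)}$ for $R\le2m-2$. The constants may depend on $m$.*

### 3.3 Two Alternatives: Every Population Size

For $m=2$ we obtain the exact exponents, with no assumption relating $n$ and $\varepsilon$.

**Theorem 3.4.** *Let $m=2$ and $R\ge2$. Every $R$-round consensus algorithm with error at most $1/3$ uses $\Omega(n+(n/\varepsilon)^{2/R})$ expected queries. There is an always-correct $R$-round algorithm using $\mathcal O\big(RL\,(n+(n/\varepsilon)^{2/R})\big)$ expected queries.*

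The deterministic complexity is $\Theta_R(n\varepsilon^{-2/R})$ (Anonymous, 2027, Theorem 3.5). Randomization therefore gives no asymptotic saving in two rounds. From three rounds on, it replaces the factor $n$ in front of $\varepsilon^{-2/R}$ by $n^{2/R}$. The algorithm uses each round both to discard agents and to test the remaining ones at independent random values.

## 4 BOUNDED PARALLELISM (NUMBER OF QUERIES PER ROUND)

We now cap each round at $B$ queries, where $B$ is large enough for a candidate to be checked in one round. The number of alternatives is arbitrary.

**Theorem 4.1.** *For all $n,m\ge2$, all $\varepsilon$, and every $B\ge nm^4$, the optimal expected number of rounds of a $B$-batched consensus algorithm is*
$$\Theta\left(\min\left\{1+\frac{L}{\log(B/n)},\ m\Big(1+\frac{L}{\log B}\Big)\right\}\right).$$
*The constants are absolute. The upper bound is attained by an always-correct algorithm, and the lower bound allows error $1/3$.*

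The lower bound uses the same family of instances, now with about $m/2$ independent steps. An algorithm that is too fast to learn everyone knows little about each special agent when it reaches that agent. It then needs $\Omega(1+L/\log B)$ rounds for the step, even if it spends every query on it.

Combining the two sections describes the fixed-round query complexity for every population size.

**Corollary 4.2.** *Up to factors polynomial in $m$ and $R$, and with absolute constants in the exponents, the optimal randomized $R$-round query complexity is*
$$n\varepsilon^{-\Theta(1/R)}\ \text{ if }R\le m/2-1,\qquad \min\{n\varepsilon^{-\Theta(1/R)},\ n+\varepsilon^{-\Theta(m/R)}\}\ \text{ if }R\ge2m-1.$$

## 5 CONCLUSION

In a large population, the cost per agent can be made independent of the precision exactly when $2m-1$ rounds are available. Under a batch cap $B\ge nm^4$, either learning everyone or running Algorithm 1 is optimal up to a constant factor.

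We have not determined the exact exponent below the threshold when $m\ge3$, and our constant $c_\eta$ decreases quickly with $\eta$. Our bounds also leave factors polynomial in $m$ in the query count. In particular, they do not settle the total query complexity for growing $m$, or the round complexity for $B<nm^4$.

## REFERENCES

Anonymous. Query complexity of eliciting consensus lotteries with bounded adaptivity and parallelism. Submitted to ICLR, 2027.

Sepehr Assadi, Nikolai Karpov, and Qin Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019. arXiv:1903.05617.

Simina Brânzei, Dimitris Paparas, and Nicholas Recker. Searching, sorting, and cake cutting in rounds. arXiv:2012.00738, 2020.

Timothy M. Chan and Eric Y. Chen. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 37:79–102, 2007.

Davin Choo, Paul W. Goldberg, and Nicholas Teh. Learning unanimously acceptable lotteries via queries. In *ICML*, 2026. arXiv:2604.17505.

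Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

F. Gao, L. J. Guibas, D. G. Kirkpatrick, L. Ramshaw, and J. Saxe. Finding extrema with unary predicates. *Algorithmica*, 9, 1993.

David Haussler and Emo Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

Noam Nisan and Avi Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22:211–219, 1993.

Christos H. Papadimitriou and Michael Sipser. Communication complexity. *Journal of Computer and System Sciences*, 28:260–269, 1984.

Nicholas Teh and Paul W. Goldberg. Learning lotteries with minimal stakeholder violations from membership queries. arXiv:2610.37828, 2026a.

Nicholas Teh and Paul W. Goldberg. Learning acceptable lotteries via queries: Minimizing aggregated violation distances. arXiv:2611.29555, 2026b.

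## A THE HARD INSTANCES

### A.1 Chain instances

Let $k,h\ge1$ satisfy $k+h\le m-1$, so that $m\ge3$, and let $n\ge2k+2$.

**Variables.** Multiply the first $h+k$ coordinates of a lottery by $m$, and call the results $w_1,\dots,w_h,y_1,\dots,y_k$. These variables lie in $[0,m]$. Every assignment of values in $[0,1]$ comes from some lottery. Setting one variable to $m$ and the rest to zero gives a pure lottery.

**Keys.** Partition $[k+1]$ into $h$ *blocks* of consecutive integers. Write $w(j)=w_b$ when $j$ is in the $b$th block. Choose integers $N_0,\dots,N_{k+1}\ge2$ and *keys* $a_j\in[N_j]$. Whenever $j$ and $j+1$ share a block, we require
$$N_j\mid N_{j+1}\qquad\text{and}\qquad a_j=\lceil a_{j+1}N_j/N_{j+1}\rceil.$$
Let $N=\max_jN_j$ and $Z=4mN^2$.

**Forms.** For $j\in[k]$ and $a\in[N_j]$, define the affine forms
$$C_{j,a}=(2a-1)N_j\,w(j)-a(a-1),\qquad D_{j,a}=V_j-C_{j,a},$$
where $V_1=Z(2N_0y_1-a_0)$ and $V_j=N_j^2y_j$ for $j\ge2$. The $C_{j,a}$ are consecutive chords of a parabola. Also let $D_{0,a}=a+1-2N_0y_1$.

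**Agents.** An agent *with form* $F$ accepts $\mathbf x$ when $F(\mathbf x)\ge0$. Make groups $G_0,\dots,G_k$, each consisting of $n'=\lfloor n/(2k+2)\rfloor$ pairs of agents. Every pair in $G_j$ has a *label* in $[N_j]$, and all pairs in $G_0$ have label $a_0$. Both members of an *ordinary* pair in $G_j$ with label $a$ have form $D_{j,a}$. Leftover agents have form $D_{0,a_0}$.

At most one pair $I_j\in G_j$ is *special*. It has label $a_j$, and its members have the forms
$$\begin{aligned}
&-D_{1,a_1}/Z &&\text{if } j=0,\\
&D_{j,a_j}-D_{j+1,a_{j+1}}/Z &&\text{if } 1\le j<k,\\
&D_{k,a_k}\pm\big(N_{k+1}w(k+1)-a_{k+1}\big)/Z &&\text{if } j=k.
\end{aligned}$$
In the last line, the two members take opposite signs.

On the whole simplex, $|C_{j,a}|\le Z/2$, and $|D_{j,a}|<Z$ for $j\ge2$. Also $-D_{1,a_1}/Z=D_{0,a_0}-1+C_{1,a_1}/Z$. Hence
$$\text{each form of $I_j$ differs from $D_{j,a_j}$ by less than $2$ at every lottery.}\tag{1}$$

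**Lemma A.1.** *If $100m^3N^5\le1/\varepsilon$, a chain instance is valid and has a consensus lottery. If every group has a special pair, then every consensus lottery satisfies $w(k+1)=a_{k+1}/N_{k+1}$.*

*Proof.* **Feasibility.** For a block with last index $l$, set its variable to $a_l/N_l$. Then $a_j=\lceil N_jw(j)\rceil$ throughout the block. Since $C_{j,a+1}-C_{j,a}=2(N_jw(j)-a)$, the value $C_{j,a}$ is largest at $a=a_j$. This maximum lies between $C_{j,1}>0$ and $a_j^2\le N_j^2$.

We can therefore choose $y_j\in[0,1]$ with $V_j=C_{j,a_j}$ for every $j\in[k]$. Then $D_{j,a}\ge0$ for all $j\in[k]$ and all $a$, and $D_{0,a_0}=1-C_{1,a_1}/Z>0$. All special forms vanish. This is a consensus lottery.

**Validity.** Each agent accepts a lottery, hence a pure lottery. For $j\ge1$, the pure lottery with $w(j)=m$ gives $D_{j,a}\le-a(m-1)N_j\le-4$. The pure lottery with $y_1=m$ gives $D_{0,a_0}\le-4$. By (1), each agent also rejects a pure lottery.

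For each agent's form $F$, the numbers $ZF(\mathbf e_l)$ are integers of absolute value at most $T=3mNZ^2=48m^3N^5$. Utilities $\varepsilon(T+ZF(\mathbf e_l))$ and threshold $\varepsilon T$ represent this agent.

**The forced value.** At a consensus lottery, pair $I_0$ gives $D_{1,a_1}\le0$. For $1\le j<k$, pair $I_j$ gives $D_{j+1,a_{j+1}}\le ZD_{j,a_j}$. Thus $D_{k,a_k}\le0$, and $I_k$ gives $|N_{k+1}w(k+1)-a_{k+1}|\le ZD_{k,a_k}\le0$. □

### A.2 Delayed executions

A query at $\mathbf x$ to a pair in $G_j$ with label $a$ *touches* the pair if $|D_{j,a}(\mathbf x)|\le2$.

Fix a deterministic algorithm and *deadlines* $t_0<\dots<t_k$. In the *delayed execution*, each $I_j$ answers as an ordinary pair in rounds up to $t_j$, and truthfully afterward.

**Lemma A.2.** (a) *If no $I_j$ is touched by round $t_j$ in the delayed execution, then the delayed and true executions coincide.*

(b) *A fixed query to a pair in $G_j$ touches it for at most six values of its label. Here $a_0$ is held fixed when $j\ge1$.*

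*Proof.* By (1), a query that does not touch $I_j$ has the same ordinary and truthful answers. Part (a) follows by induction on rounds.

For $j=0$, the value $D_{0,a}(\mathbf x)$ has slope one in $a$, so at most five labels qualify. For $j\ge1$, the value $D_{j,a}(\mathbf x)$ is a monic quadratic in $a$. Its values at four distinct integers on one side of its vertex span a range of at least nine. At most three labels on each side therefore qualify. □

The next lemma bounds how many different queries an adaptive search can make.

**Lemma A.3.** *Suppose a deterministic procedure asks batches of questions "is $p(a)\ge0$?" about an unknown integer $a$, where each $p$ has degree at most two. A batch of size $q$ has at most $2q+1$ answer vectors. Call a batch $W$-cheap if the product of $1+q$ over this batch and all earlier ones is at most $W$. Over all values of $a$ together, the $W$-cheap batches of the decision tree contain at most $W^3$ questions.*

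*Proof.* Each answer changes at most twice as $a$ increases, which gives the first claim.

Omit empty batches. Give a node $v$ of the decision tree the weight $\omega(v)=\prod(1+q)^{-3}$, where the product is over the batches at its proper ancestors. Since $(2q+1)/(1+q)^3\le1/2$ for $q\ge1$, the weights of all nodes sum to at most two. A $W$-cheap node with batch size $q_v$ satisfies $q_v\le(1+q_v)^3/2\le W^3\omega(v)/2$. Summing over these nodes proves the lemma. □

## B PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.1

**Correctness.** A lottery returned in step 3 lies in $P$, so all learned agents accept it. The other agents accept every $X_j$, and hence the convex hull. It remains to show that on a feasible instance the hull contains the lexicographically largest consensus lottery $\mathbf x^*$.

Let $\Delta^{>}$ be the convex set of lotteries lexicographically larger than $\mathbf x^*$. Call agent $i$ *tight* if $f_i(\mathbf x^*)=0$. No point of $\Delta^>$ is accepted by all tight agents, since a small step from $\mathbf x^*$ toward such a point would give a larger consensus lottery.

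Helly's theorem states that a finite family of convex sets in dimension $m-1$ with empty intersection has a subfamily of at most $m$ sets with empty intersection. Apply it to $\Delta^>$ and the acceptable sets of the tight agents. The subfamily includes $\Delta^>$, because all the other sets contain $\mathbf x^*$. So there is a set $H$ of at most $m-1$ tight agents such that every point of $\Delta^>$ is rejected by a member of $H$.

If some $\mathbf x_j$ equals $\mathbf x^*$, we are done. Otherwise every $\mathbf x_j$ lies in $\Delta^>$, and we choose $b_j\in H$ rejecting it. Agent $b_j$ was unlearned at the start of iteration $j$, so it accepted all earlier candidates. It is learned in that iteration, so it accepts all later ones. Thus
$$f_{b_i}(\mathbf x_j)<0\iff i=j,\qquad\text{and}\qquad H=\{b_1,\dots,b_{m-1}\}.\tag{2}$$

We claim that for every $\gamma\in\mathbb R^{m-2}$,
$$f_{b_i}\Big(\sum_{j\le m-2}\gamma_j\mathbf x_j\Big)\le0\ \text{ for all }i\le m-2\quad\Longrightarrow\quad\gamma\ge0.\tag{3}$$
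The argument is the standard one for inverse positivity of M-matrices. Suppose some $\gamma_j$ is negative, and put $\mathbf z=\sum_{j:\gamma_j<0}|\gamma_j|\mathbf x_j$. If $\gamma_i<0$, then the hypothesis and (2) give
$$f_{b_i}(\mathbf z)\ge\sum_{j:\gamma_j\ge0}\gamma_jf_{b_i}(\mathbf x_j)\ge0.$$
For every other $i\in[m-1]$, the sum defining $\mathbf z$ omits $\mathbf x_i$, so $f_{b_i}(\mathbf z)\ge0$ by (2). Normalizing $\mathbf z$ gives a point of $\Delta^>$ accepted by all of $H$. This contradiction proves (3).

If $\sum_j\gamma_j\mathbf x_j=0$, then (3) applies to both $\gamma$ and $-\gamma$, so $\gamma=0$. Hence $\mathbf x_1,\dots,\mathbf x_{m-2}$ are linearly independent, and the algorithm constructs $Y$. Since $\mathbf x^*\in P$, we can write
$$\mathbf x^*=\mathbf y+\sum_{j\le m-2}\gamma_j\mathbf x_j,$$
where $\mathbf y$ is a nonnegative combination of $Y$.

For $i\le m-2$, agent $b_i$ is tight and was learned before $Y$ was chosen. Therefore $f_{b_i}(\mathbf x^*)=0\le f_{b_i}(\mathbf y)$, and (3) gives $\gamma\ge0$. We have written $\mathbf x^*$ as a nonnegative combination of checked lotteries. Summing coordinates shows that the coefficients add to one, as required.

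**Cost.** There are $m-1$ checking rounds and $m$ learning phases of $\rho$ rounds each. At most $m+3$ lotteries are checked, using $\mathcal O(mn)$ queries.

Let $v$ be the largest number of agents rejecting any one lottery that the whole sample accepts. We bound $v$ by the usual net argument (Haussler & Welzl, 1987). Homogeneous halfspaces in $\mathbb R^m$ have VC dimension $m$, so by Sauer's lemma there are at most $(n+1)^m$ sets of the form $\{i:f_i(\mathbf x)<0\}$. The sample misses a fixed set of more than $2\sqrt{n\ln(n+1)}$ agents with probability at most $(n+1)^{-2m}$. Hence
$$\Pr\big[v>2\sqrt{n\ln(n+1)}\big]\le(n+1)^{-m}.\tag{4}$$
The sample accepts every checked lottery, so at most $(m+3)v$ further agents are learned. The expected number of learned agents is $\mathcal O(m\sqrt{n\log n})$, and Fact 2.1(a) gives the query bound. □

### B.2 Proof of Theorem 3.2

For $m=2$ we have $R\le2$. Theorem 3.4, proved independently below, gives $\Omega(n/\varepsilon)$, which suffices. Assume $m\ge3$, and consider an $R$-round algorithm with query cap $Q\ge n$.

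**Blocks and deadlines.** Let
$$h=\min\{\lfloor(2m-R+1)/3\rfloor,\ \lfloor(m-1)/2\rfloor\},\qquad k=m-1-h,\qquad g=\lceil4/\eta\rceil.$$
Then $1\le h\le k$ and $h\ge\min\{2m-R,m\}/4\ge\eta m/4$. Split $[k]$ into $h$ blocks of size at most $g$, and append $k+1$ to the last block. Call $j>1$ a *restart* if it is the first index of its block.

Set $t_0=1$. For $j\in[k]$, set $t_j=t_{j-1}+1$ if $j$ is a restart, and $t_j=t_{j-1}+2$ otherwise. Then
$$t_k+1=2m-3h+1\ge R.$$

**Sizes.** Let $K=\lceil1000m^2Q/n\rceil$ and $N_0=K^R$. For $j\in[k+1]$, let
$$\Lambda_j=\begin{cases}K^R&\text{if $j$ is a restart,}\\N_{j-1}&\text{otherwise,}\end{cases}\qquad N_j=\Lambda_j^{40g}.$$
Thus $\Lambda_j\ge K^R$ and $N\le K^{R(40g)^{g+1}}$.

We will show that if $N^6\le1/\varepsilon$, every deterministic algorithm with these caps succeeds with probability below $1/2$ on the distribution described next. It follows that $K>\varepsilon^{-c_\eta/R}$ with $c_\eta=1/(6(40g)^{g+1})$, which proves the theorem.

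Assume, then, that $N^6\le1/\varepsilon\le n$. Since $N\ge K^{40}$, Lemma A.1 applies. Also $n'\ge n/(4m)\ge N^5$, and
$$Q/n'\le K/(250m).\tag{5}$$

**The distribution.** Choose $a_0$ and the last key of each block independently and uniformly. These determine the other keys. Give the pairs of each $G_j$, $j\in[k]$, independent uniform labels in $[N_j]$. Choose $I_j$ uniformly among the pairs of $G_j$ with label $a_j$, if there is one.

Call the labels *balanced* if, for every $j\in[k]$, each value in $[N_j]$ labels at least $n'/(2N_j)$ pairs of $G_j$. By Chebyshev's inequality, they are unbalanced with probability at most $mN\cdot4/N^4<0.01$. The probabilities below refer to events intersected with the event that the labels are balanced.

We analyze the delayed execution. Let $\mathcal H_j$ consist of all labels, the keys $a_0,\dots,a_j$, and the pairs $I_0,\dots,I_{j-1}$. The pairs $I_j,\dots,I_k$ answer as ordinary pairs through round $t_j$, so
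$$\mathcal H_j\text{ determines all queries in rounds up to }t_j+1.\tag{6}$$

**Special pairs receive few queries.** Call $I_j$ *heavy* if it receives at least $KN_j$ queries in rounds up to $t_j+1$. Given $\mathcal H_j$, it is uniform among at least $n'/(2N_j)$ pairs. By (5), (6) and Markov's inequality, it is heavy with probability at most $2Q/(n'K)\le1/(125m)$.

For $j\in[k]$, let $i$ be the first index of its block. Call the rounds up to $t_{i-1}+1$ *early* for $j$, and call $I_j$ *heavy early* if it receives at least $K$ queries in them. Given $\mathcal H_{i-1}$, the early queries are fixed and $a_j$ is uniform on $[N_j]$. Each pair of $G_j$ is therefore $I_j$ with probability at most $2/n'$. So $I_j$ is heavy early with probability at most $1/(125m)$.

**Special pairs are rarely touched by their deadlines.** The first batch is fixed, while $I_0$ and $a_0$ are independent and uniform. By Lemma A.2(b), round one touches $I_0$ with probability at most $6Q/(n'N_0)<0.01$.

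Now fix $j\in[k]$ and write $\Lambda=\Lambda_j$. Let $\mathcal T_j$ be the event that $I_j$ is touched by round $t_j$, although $I_{j-1}$ is not heavy and $I_j$ is not heavy early.

We first list the possible queries through round $t_j$ using only $(\mathcal H_{j-1},I_{j-1})$. If $j$ is a restart, (6) determines them. Otherwise, the only missing information is the answer vector of $I_{j-1}$ in round $t_{j-1}+1$. These answers are signs of quadratics in $a_j$. If $I_{j-1}$ is not heavy, there are at most $2KN_{j-1}\le2\Lambda^2$ such vectors as $a_j$ ranges over $[N_j]$.

Order these vectors lexicographically. For $\sigma\in[2\Lambda^2]$, let $E_\sigma$ be the execution, up to the queries of round $t_j$, that uses the $\sigma$th vector. If there is no such vector, it stops after the queries of round $t_{j-1}+1$. For a restart, let every $E_\sigma$ be the single possible execution. In both cases, $E_\sigma$ depends on the labels in $G_j$ only through its queries to $G_j$.

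Call a pair of $G_j$ *exposed* in $E_\sigma$ if it is touched there and receives fewer than $K$ early queries. At most $Q/\Lambda^4$ pairs receive $\Lambda^4$ or more queries. For any other exposed pair, let $q_r$ be the number of queries it receives in round $r$. There are at most $R$ nonempty early rounds and at most $2g$ other rounds up to $t_j$, so
$$\prod_r(1+q_r)\le K^R\Lambda^{8g}\le\Lambda^{1+8g}.$$

The label of a fixed pair in $G_j$ is uniform and independent of the rest of $(\mathcal H_{j-1},I_{j-1})$. By Lemmas A.2(b) and A.3, the probability that the pair is touched while this product bound holds is at most $6\Lambda^{3+24g}/N_j\le6\Lambda^{-13}$. This step does not assume that the labels are balanced. The expected number of exposed pairs in $E_\sigma$ is thus at most $Q\Lambda^{-4}+6n'\Lambda^{-13}$.

Given $(\mathcal H_{j-1},I_{j-1})$, the exposed pairs are fixed, and $a_j$ is uniform on at least $N_j/\Lambda$ values. With balanced labels, each pair is therefore $I_j$ with probability at most $2\Lambda/n'$. On $\mathcal T_j$, the pair $I_j$ is exposed in some $E_\sigma$. By (5),
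$$\Pr[\mathcal T_j]\le2\Lambda^2\cdot\frac{2\Lambda}{n'}\big(Q\Lambda^{-4}+6n'\Lambda^{-13}\big)=\frac{4Q}{n'\Lambda}+\frac{24}{\Lambda^{10}}\le\frac1{50m}.$$

**The last key stays unknown.** Given $(\mathcal H_k,I_k)$, all queries are fixed, because $R\le t_k+1$. If $I_k$ is not heavy, the delayed execution has at most $2KN_k$ possible outputs as $a_{k+1}$ varies. This key is uniform on $N_{k+1}/N_k$ values, and by Lemma A.1 each output is correct for at most one of them. So the probability that $I_k$ is not heavy and the delayed output is correct is at most $2KN_k^2/N_{k+1}<0.01$.

By Lemma A.2(a), the true execution succeeds only if one of the events bounded above occurs. Their total probability is at most
$$0.03+\frac{2k+1}{125m}+\frac{k}{50m}<\frac12.\qquad\square$$

### B.3 Proof of Theorem 3.4

Let $0=\gamma_0<\gamma_1<\dots<\gamma_M=1$ be the fractions in $[0,1]$ with denominator at most $1/\varepsilon$, so $M=\Theta(\varepsilon^{-2})$. For $m=2$, the valid constraints are exactly $x_2\ge\gamma_\theta$ and $x_1\ge\gamma_\theta$ with $\theta\in[M]$ (Anonymous, 2027, Sections 2 and 4.1).

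**Upper bound.** It suffices to find the strictest constraint of each type. We describe the search for the first type and run the other in parallel.

Let $\theta_i$ be the index of agent $i$'s constraint, with $\theta_i=0$ if it has the other type. We seek $\theta^*=\max_i\theta_i$. Round one includes a query to each agent at $\mathbf e_1$, which reveals its type. Together with that answer, a query at $x_2=\gamma_{v-1}$ tells us whether $\theta_i\ge v$. We call this a *test at $v$*, and call it *positive* if $\theta_i\ge v$. Tests at $v>M$ are negative and need no query.

Put $q=2(n^2M)^{1/R}$. Before round $r$ we hold a value $\ell_r\le\theta^*$ and a set $U_r$ containing every maximizer. Initially $\ell_1=0$ and $U_1=[n]$. In a round $r<R$, for each $e=0,\dots,\lfloor\log M\rfloor$, let
$$J_e=\{\ell_r+2^e,\dots,\ell_r+2^{e+1}-1\},\qquad s_e=\lceil2^e|U_r|/q\rceil.$$
Test every agent in $U_r$ at $\min J_e$ and at all elements of $J_e$ in one residue class modulo $s_e$. Choose the classes independently and uniformly. The round uses $\mathcal O((n+q)L)$ queries.

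If no test is positive, then $\theta^*=\ell_r$ and the search stops. Otherwise let $\ell_{r+1}$ be the largest value with a positive test, and let $J_e$ contain it. The tests at the interval minima show that $\theta^*\in J_e$. Set
$$U_{r+1}=\{i\in U_r:\theta_i\ge\min J_e\},\qquad\sigma_r=s_e.$$
Neither $U_{r+1}$ nor $\sigma_r$ depends on this round's residue classes. No maximizer was tested in $(\ell_{r+1},\theta^*]$, so $\theta^*-\ell_{r+1}\le\sigma_r-1$.

In round $R$, test every agent in $U_R$ at $\ell_R+1,\dots,\ell_R+\sigma_{R-1}-1$. This determines $\theta^*$ on every execution.

To bound the cost of that round, define
$$\Phi_r=\sum_{i\in U_r}(\theta_i-\ell_r)_+,\qquad\Psi_r=|U_r|\Phi_r,$$
with both equal to zero after the search stops. Since $2^e|U_{r+1}|\le\Phi_r$ and $\sigma_r-1\le2^e|U_r|/q$,
$$|U_{r+1}|(\sigma_r-1)\le\Psi_r/q.\tag{7}$$

Condition on the rounds before $r$. For an integer $z\ge1$, let $v$ be the largest element of $J_e$ with $\sum_{i\in U_{r+1}}(\theta_i-v)_+\ge z$. The event $\Phi_{r+1}\ge z$ requires that $v$ exists and that no $i\in U_{r+1}$ is tested in $(v,\theta_i]$. Its probability is at most
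$$\prod_{i\in U_{r+1}}\Big(1-\frac{(\theta_i-v)_+}{\sigma_r}\Big)_+\le\exp(-z/\sigma_r).$$
Summing over $z$ bounds the conditional mean of $\Phi_{r+1}$ by $\sigma_r$. When $\sigma_r=1$, we have $\Phi_{r+1}=0$. The conditional mean is therefore at most $2(\sigma_r-1)$ in every case, and (7) gives $\mathbb E[\Psi_{r+1}]\le2\,\mathbb E[\Psi_r]/q$.

Since $\Psi_1\le n^2M$, inequality (7) bounds the expected size of round $R$ by $2^{R-2}n^2M/q^{R-1}\le q$. Adding the costs of all rounds gives the upper bound.

**Lower bound.** Fact 2.1(c) gives $\Omega(n)$. Consider a deterministic algorithm with query cap $Q\ge n$. Let $p=\lfloor n/2\rfloor$ and $d=\lceil100Q/p\rceil+10=\mathcal O(Q/n)$. If $M<4d$, then $Q=\Omega(nM)$, which suffices.

Otherwise, form $p$ pairs of agents. Choose $\alpha\in[\lfloor M/2\rfloor]$, $\beta\in[d]$ and a pair $I$ independently and uniformly. The members of an ordinary pair require $x_2\ge\gamma_\alpha$ and $x_2\le\gamma_{\alpha+d}$, respectively. A leftover agent copies the first of these constraints. The members of $I$ instead require $x_2\ge\gamma_{\alpha+\beta}$ and $x_2\le\gamma_{\alpha+\beta}$. The unique consensus lottery has $x_2=\gamma_{\alpha+\beta}$.

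Consider the execution in which $I$ answers as an ordinary pair. It depends only on $\alpha$. With probability at least $0.9$, it addresses at most $10Q/p$ queries to $I$.

Each answer is monotone in $\alpha$, so a round has at most $Q+1$ answer vectors. Over all $\alpha$, the first $R-1$ rounds therefore contain at most $(Q+1)^{R-1}$ queries. Each has $x_2\in[\gamma_\alpha,\gamma_{\alpha+d}]$ for at most $d+1$ values of $\alpha$. So $I$ is queried in this interval before round $R$ with probability at most
$$\pi=\frac{(Q+1)^{R-1}(d+1)}{p\lfloor M/2\rfloor}.$$

If no such query occurs, the true execution makes the same queries in all $R$ rounds, for every $\beta$. If $I$ also receives at most $10Q/p$ queries, there are at most $10Q/p+1\le d/10$ outputs as $\beta$ varies. The success probability is thus at most $\pi+0.2$. It exceeds $1/2$ only if $(Q+1)^R=\Omega(n^2M)$, which gives $Q=\Omega((n/\varepsilon)^{2/R})$. □

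## C PROOFS FOR SECTION 4

### C.1 A lower bound for independent steps

**Proposition C.1.** *Let $n\ge m\ge4$ and $B\ge nm^4$. Put $c=1/300$, $k=\lfloor m/2\rfloor-1$ and $\tau=\lfloor cL/\log B\rfloor$. Suppose*
$$1\le R\le\min\{cL/\log(B/n),\ k(\tau+1)\}.$$
*There is a distribution on valid instances on which every deterministic $R$-round, $B$-batched algorithm succeeds with probability below $1/2$.*

*Proof.* Use a chain instance with $h=k+1$ blocks of size one, and let every $N_j$ equal $N=\lfloor\varepsilon^{-1/6}\rfloor$. The assumption on $R$ gives $1/\varepsilon\ge m^{1200}$. Hence $\log N\ge L/7$, and Lemma A.1 applies. Also $n'\ge n/(2m)$.

Fix $a_0=1$. Choose the labels in $G_1,\dots,G_k$, the pairs $I_j\in G_j$, and the key $a_{k+1}$ independently and uniformly. For $j\in[k]$, let $a_j$ be the label of $I_j$. Consider the delayed execution with $t_j=j(\tau+1)$. Since $t_0=0$, pair $I_0$ cannot be touched by its deadline.

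Fix $j\in[k]$, and let $q_r$ be the number of queries to $I_j$ in round $r$. The queries in rounds up to $t_{j-1}+1$ are determined by the labels and $I_0,\dots,I_{j-1}$, so they are independent of $I_j$. In expectation, $I_j$ receives at most $2mRB/n$ of them. With probability at least $1-1/(10k)$, it receives at most $10m^2RB/n$. In that case, the arithmetic–geometric mean inequality and $B/n\ge16m^2$ give
$$\prod_{r\le t_{j-1}+1}(1+q_r)\le(1+10m^2B/n)^R\le(B/n)^{2R}.\tag{8}$$

Now fix everything except $a_j$, which remains uniform. Through round $t_j$, the only answers that depend on $a_j$ are those of $I_j$, and those of $I_{j-1}$ after round $t_{j-1}$. All are signs of quadratics in $a_j$. In each round, regard these queries as two successive batches, with the batch to $I_j$ first.

Up to and including the batch to $I_j$ in round $t_j$, there are the batches counted in (8), at most $\tau$ further batches to $I_j$, and at most $\tau$ batches to $I_{j-1}$. When (8) holds, all of them are $W$-cheap for
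$$W=(B/n)^{2R}(B+1)^{2\tau}\le2^{6cL}\le N^{1/6}.$$
By Lemmas A.2(b) and A.3, the probability that (8) holds and $I_j$ is touched by round $t_j$ is at most $6W^3/N\le6/\sqrt N$.

Since $R\le t_k$, the delayed execution is independent of $a_{k+1}$. By Lemma A.1, its output is correct with probability at most $1/N$. Lemma A.2(a) now bounds the true success probability by
$$\frac1N+k\Big(\frac1{10k}+\frac6{\sqrt N}\Big)<\frac12.\qquad\square$$

### C.2 Proof of Theorem 4.1

**Upper bound.** Since $B/(nm)\ge(B/n)^{3/4}$, Fact 2.1(b) learns all agents in $\mathcal O(1+L/\log(B/n))$ rounds. This gives the first term.

For the second, run Algorithm 1. Each check has at most $5n\le B$ queries. Outside the event in (4), each learning phase involves $\mathcal O(mn^{3/4})=\mathcal O(B^{3/4}/m)$ agents. It then takes $\mathcal O(1+L/\log B)$ rounds by Fact 2.1(b).

The event in (4) has probability at most $1/n$. On it, each phase takes $\mathcal O(1+L/\log(B/n))$ rounds. Since $\log B\le n\log(B/n)$, the expected total is $\mathcal O(m(1+L/\log B))$.

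**Lower bound.** If $m\le3$, Fact 2.1(c) matches the second term. If $n<m$, then $\log(B/n)\ge\frac45\log B$, and Fact 2.1(c) matches the first term.

Otherwise, let $R_0=\min\{\lfloor cL/\log(B/n)\rfloor,\ k(\tau+1)\}$ in the notation of Proposition C.1. That proposition and the capping argument of Section 2 show that the expected number of rounds is at least $R_0/10$. It is also $\Omega(1)$ by Fact 2.1(c). Since $k\ge m/5$ and $\tau+1\ge(1+cL/\log B)/2$, the theorem follows. □

### C.3 Proof of Corollary 4.2

**Upper bounds.** Learning everyone uses $\mathcal O(Rm^2n\varepsilon^{-2/R})$ queries by Fact 2.1(a). For $R\ge2m-1$, apply Theorem 3.1 with $\rho=\lfloor(R+1)/m\rfloor-1\ge R/(3m)$. The other upper bound then follows from
$$\varepsilon^{-2/\rho}\sqrt{n\log n}=\mathcal O(n^{3/4}\varepsilon^{-6m/R})=\mathcal O(n+\varepsilon^{-24m/R}).$$

**Lower bounds.** If $m\le3$, only the range $R\ge2m-1$ occurs, and Theorem 3.4 gives $\Omega(n+\varepsilon^{-2m/(3R)})$. If $n<m$, Theorem 3.4 with $\max\{R,2\}$ rounds gives $\Omega(n\varepsilon^{-1/R}/m)$.

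Otherwise, an algorithm with query cap $Q\ge n$ is $B$-batched for $B=m^4Q$. By Proposition C.1, either $R>cL/\log(B/n)$ or $R>k(\tau+1)$. The first case gives $m^4Q>n\varepsilon^{-c/R}$. The second is impossible when $R\le m/2-1$, and otherwise gives $m^4Q>\varepsilon^{-ck/R}\ge\varepsilon^{-cm/(5R)}$. Together with $Q\ge n$, these are the claimed bounds. □
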